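# Sharp evaluation bounds for monotone and pseudomonotone equations on a box of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many function values are needed to find a feasible point with residual at most $\epsilon$ for a solvable constrained equation. The feasible set is a fixed box in $R^n$, $n\ge4$, or any convex body with a flat piece of boundary. The mapping is continuous, 1-Lipschitz on this set, and $M$-Lipschitz on $R^n$, where $M=\infty$ means that no global bound is given. For mappings monotone on $R^n$, the worst-case number has order $\min\{\ln(M/\epsilon),\epsilon^{-(n-3)/2}\}$. Under pseudomonotonicity, or the weaker condition proposed by Ou and Liu for their supermemory gradient methods, the order is $\min\{\ln(M/\epsilon),\epsilon^{-(n-2)}\}$ for finite $M$, and it jumps to $\epsilon^{-(n-1)}$ at $M=\infty$. The upper bounds are deterministic and the lower bounds allow randomization. For small $\epsilon$ they match up to constants that depend only on the feasible set.

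**Keywords** Monotone equations · Pseudomonotone mapping · Convex constraints · Evaluation complexity · Lower bound

**Mathematics Subject Classification** 90C30 · 90C60 · 65H10

## 1 Introduction

We study the number of function values needed to solve

$$F(x)=0,\quad x\in X, \tag{1.1}$$

where $F:R^n\to R^n$ is continuous and $X$ is a convex body, i.e., a compact convex set with nonempty interior. Let $X^*$ be the solution set. We consider three conditions, each of which implies the next:

$$(F(x)-F(y))^T(x-y)\ge0,\quad \forall x,y\in R^n, \tag{1.2}$$

$$F(x)^T(y-x)\ge0\ \Rightarrow\ F(y)^T(y-x)\ge0,\quad \forall x,y\in R^n, \tag{1.3}$$

$$F(x)^T(x-x^*)\ge0,\quad \forall x\in R^n,\ x^*\in X^*. \tag{1.4}$$

The first is monotonicity and the second is pseudomonotonicity. The norm is Euclidean, $B(x,r)$ is a closed ball, and $P_X$ is the projection onto $X$. An *$\epsilon$-solution* is a point $x\in X$ with $\|F(x)\|\le\epsilon$.

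Many methods for (1.1) rest on projection onto a separating hyperplane, see Solodov and Svaiter (1999) and Wang et al. (2007). Ou and Liu (2017) combine this step with supermemory gradient directions. Their convergence theorems assume (1.2) on the whole space, but Lipschitz continuity only on $X$. They observe that (1.4) may replace (1.2), and they propose to look for better directions and line searches. Their Corollary 3.3 and Lemma 3.4 use the Lipschitz inequality at trial points that may lie outside $X$. For convergence alone this matters little, since methods of this type converge for continuous monotone mappings (Jin et al. 2024; Hamiss et al. 2026). For complexity it turns out to be decisive.

The closest complexity results come from cutting-plane methods. In fixed dimension, $O(\ln(1/\epsilon))$ evaluations suffice to make the residual of a nonexpansive mapping small (Sikorski et al. 1993; Huang et al. 1999) and to solve a monotone variational inequality (Nemirovski et al. 2010). Anagnostides et al. (2025) obtain polynomial dependence on $\ln(1/\epsilon)$ for Lipschitz variational inequalities under the Minty condition, the analogue of (1.4). They also show that finding a Minty solution is hard. These results do not settle (1.1), because a solution of the variational inequality on the boundary of $X$ need not be a zero of $F$.

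We determine how far any method can go under the hypotheses of Ou and Liu, and what their relaxation (1.4) costs. Suppose that $n\ge4$ and that the boundary of $X$ contains an $(n-1)$-dimensional disc, as it does for a box. Suppose also that $X^*\neq\emptyset$ and that $F$ is 1-Lipschitz on $X$. For small $\epsilon$, the optimal worst-case number of evaluations has the following order, with constants depending only on $X$.

| Condition | Global Lipschitz bound $M\ge1$ given | No global bound given |
|---|---|---|
| (1.2) | $\min\{\ln(M/\epsilon),\ \epsilon^{-(n-3)/2}\}$ | $\epsilon^{-(n-3)/2}$ |
| (1.3) or (1.4) | $\min\{\ln(M/\epsilon),\ \epsilon^{-(n-2)}\}$ | $\epsilon^{-(n-1)}$ |

The last column is the setting of Ou and Liu. The upper bound $O(\ln(M/\epsilon))$ is a routine adaptation of the work cited above. The contribution lies in the three polynomial upper bounds and in lower bounds that match uniformly in $M$. For monotone mappings we also use ideas from the approximation of convex bodies by polytopes (Dudley 1974; Bronshteyn and Ivanov 1975; Arya et al. 2019).

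Section 2 describes an algorithm for monotone mappings, and Sect. 3 counts its evaluations. Section 4 gives the matching lower bound. Section 5 treats (1.3) and (1.4), and Sect. 6 concludes.

## 2 Localization algorithm

Let $1\le M\le\infty$. The following assumptions are in force throughout.

**A1** The set $X^*$ is nonempty.

**A2** $F$ is continuous on $R^n$ and 1-Lipschitz on $X$.

**A3** If $M<\infty$, then $F$ is $M$-Lipschitz on $R^n$.

A Lipschitz constant $L$ in A2 is handled by dividing $F$, $M$ and $\epsilon$ by $L$.

A *method* knows $X$, $M$ and $\epsilon$. It evaluates $F$ exactly at adaptively chosen points of $R^n$, possibly using randomization, and then returns a point. All other computation is free. The *complexity* of a class is the least $N$ such that some method with at most $N$ evaluations returns an $\epsilon$-solution with probability at least $1/2$ for every member of the class. Constants in $O(\cdot)$ depend only on $X$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

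A rigid change of coordinates, or the scaling $F\mapsto\lambda F(\cdot/\lambda)$, $X\mapsto\lambda X$, preserves all our conditions and changes $\epsilon$ only by a constant factor. For upper bounds we may therefore assume

$$B(0,r)\subset X\subset B(0,1),\qquad n\ge 2,\qquad 0<\epsilon\le 1/2 .$$

Fix $x^*\in X^*$. Our methods stop as soon as they evaluate $F$ at an $\epsilon$-solution. In the analysis we may thus assume $\|F(x)\|>\epsilon$ at every feasible point evaluated. We first describe three building blocks.

*Cuts.* Let $A$ be a flat (an affine subspace) of dimension $k\ge1$, and put $\hat x=P_A[x^*]$. Let $K\subset A$ be a $k$-dimensional convex body of diameter at most 4 that contains $\hat x$. By John (1948), there are a point $c$ and an origin-centered ellipsoid $E$ with

$$c+E\subset K\subset c+kE .$$

We call $c+\frac12E$ the *core* of $K$. Given $\delta\in(0,1/2)$, we call $K$ *thin* if the shortest semi-axis of $E$ is at most $\delta$. In that case, to *lower* $A$ means to replace it by its $(k-1)$-dimensional subflat through $c$ orthogonal to that axis. This increases $\operatorname{dist}(x^*,A)$ by at most $n\delta$.

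Suppose that $K$ is not thin and $y$ lies in its core. A nonzero vector $v$ parallel to $A$ is a *valid cut* at $y$ if

$$v^T(\hat x-y)\le\tfrac{\delta}{4}\|v\|. \tag{2.1}$$

To *cut* means to replace $K$ by $\{p\in K: v^T(p-y)\le\frac\delta4\|v\|\}$ and to recompute $c$ and $E$. The bounding hyperplane passes through a point $y'\in c+\frac34E$, so it halves $y'+\frac14E\subset K$. Hence a cut removes at least the fraction $\frac12(4k)^{-k}$ of the volume, and $K$ becomes thin after $O(\ln(1/\delta))$ cuts.

*The chord procedure.* Let $A$ be a hyperplane with unit normal $e$, and let $y$ lie in the relative interior of $P_A[X]$. The line through $y$ in direction $e$ meets the interior of $X$. Its intersection with $X$ is a segment $[x^-,x^+]$, oriented along $e$. Put $g(x)=e^TF(x)$. The procedure returns a point $x$ of this segment and a vector $v\perp e$.

(a) If $g(x^-)>0$, take $x=x^-$. Otherwise, if $g(x^+)<0$, take $x=x^+$. A nonzero outer normal of $X$ has a negative $e$-component at $x^-$ and a positive one at $x^+$. We can therefore choose an outer normal $\nu$ at $x$ such that $v=F(x)+\nu$ is orthogonal to $e$.

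(b) If $g(x^-)\le0\le g(x^+)$, find by bisection a point $x$ with $|g(x)|\le\epsilon\delta/16$, and take $v=F(x)-g(x)e$.

*The test.* For $y\in R^n$, two evaluations in $X$ give the quantities of a step of Tseng (2000):

$$z(y)=P_X\big[y-\tfrac12F(P_X[y])\big],\qquad \sigma(y)=\|y-z(y)\|,$$

$$v(y)=y-z(y)-\tfrac12\big(F(P_X[y])-F(z(y))\big).$$

We also write $D_K(y)=(K-y)\cap(y-K)$. This is the Macbeath region of $K$ at $y$, translated to the origin.

**Algorithm 2.1**

**Step 0** Set $\eta_0=(r\epsilon/14)^2$, $\eta_1=\eta_0^2/12$, $\eta_2=\eta_1^2/12$ and $\delta=\eta_2/n^2$.

**Step 1** Set $A=R^n$ and $K=X$. Cut with $F(c)$ at $c$ until $K$ is thin. Lower $A$.

**Step 2** Set $K=P_A[X]$. Repeat the following until $K$ is thin or $n$ points have been recorded. Choose $y$ in the core, outside the affine hull of the projections onto $A$ of the recorded points. Run the chord procedure. If $v\ne0$, cut with $v$ at $y$; otherwise record $x$.

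If $K$ has become thin, lower $A$. If instead $x_1,\dots,x_n$ have been recorded, set

$$A=\Big\{\sum_i\lambda_ix_i:\ \lambda\in R^n,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iF(x_i)=0\Big\}. \tag{2.2}$$

**Step 3** If $A$ is a point, return its projection onto $X$. Otherwise set $k=\dim A$ and $K=A\cap B(0,2)$. While $K$ is not thin and one of the $2k$ endpoints $y$ of the principal axes of the core has $\sigma(y)>\eta_1$, cut at $y$ with the component of $v(y)$ parallel to $A$.

If $K$ becomes thin, lower $A$ and repeat Step 3. Otherwise let $Q$ be the convex hull of the $2k$ endpoints, and set $\Delta=2k^{3/2}$. From now on, dilations and volumes refer to fixed affine coordinates on $A$ in which the present $c+kE$ is the unit ball.

**Step 4** Set $\theta=\sqrt{1+\Delta/2}-1$. A *candidate* is a point of $(1+\theta)^{-1}K\setminus(1+\theta)Q$, for the current $K$ and $Q$. Let $V$ be the volume of the unit ball, and repeat the following *phase* until no candidate remains.

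While some candidate $y$ has $\operatorname{vol}D_K(y)>V/2$, test it. If $\sigma(y)\le\eta_0$, *accept* $y$ and replace $Q$ by $\operatorname{conv}(Q\cup\{y\})$. Otherwise *reject* $y$ and replace $K$ by $\{p\in K:v(y)^T(p-y)\le0\}$. When no such candidate is left, halve $V$.

**Step 5** Halve $\Delta$. If $\Delta>r\epsilon/8$, go to Step 4.

**Remark 2.1** The algorithm evaluates $F$ only in $X$ and does not use $M$. Steps 1 and 2 remove two dimensions. Step 3 is a rounding by shallow cuts in the manner of Grötschel et al. (1988). Steps 4 and 5 collect approximate solutions of the variational inequality until their convex hull nearly contains $x^*$. We shall see that one of them must then be an $\epsilon$-solution, so the algorithm always stops with an answer.

## 3 Complexity analysis

For $x\in X$, define the gap

$$\gamma(x)=\max_{q\in X}F(x)^T(x-q).$$

The solution set of the variational inequality is $S=\{x\in X:\gamma(x)=0\}$. It contains $x^*$.

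**Lemma 3.1** *Assume (1.4). If the chord procedure returns $v\neq0$, then (2.1) holds. If it returns $v=0$, then $x\in S$.*

*Proof* Since $v\perp e$, we have $v^T(\hat x-y)=v^T(x^*-x)$. In case (a), both $F(x)^T(x^*-x)$ and $\nu^T(x^*-x)$ are nonpositive. If $v=0$, then $-F(x)$ is an outer normal at $x$, so $x\in S$. In case (b), $\|v\|\ge\epsilon/2$ and $v^T(x^*-x)\le2|g(x)|\le\epsilon\delta/8\le\frac\delta4\|v\|$. ∎

The next lemma is the only place where the analysis of Algorithm 2.1 uses monotonicity outside $X$.

**Lemma 3.2** *Assume (1.2). The flat (2.2) contains $x^*$ and has dimension at most $n-2$.*

*Proof* For $x,x'\in S$, the numbers $F(x)^T(x'-x)$ and $F(x')^T(x-x')$ are nonnegative, and their sum is nonpositive by (1.2). Thus

$$F(x)^T(x'-x)=0,\quad\forall x,x'\in S. \tag{3.1}$$

Let $\bar q=\sum_j\alpha_jq_j$ be a convex combination of points of $S$, and put $\bar F=\sum_j\alpha_jF(q_j)$. For every $p\in R^n$, (1.2) and (3.1) give

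$$F(p)^T(p-q_j)\ge F(q_j)^T(p-q_j)=F(q_j)^T(p-\bar q).$$

Averaging yields $(F(p)-\bar F)^T(p-\bar q)\ge0$. Letting $p\to\bar q$ along an arbitrary direction, we obtain

$$F\Big(\sum_j\alpha_jq_j\Big)=\sum_j\alpha_jF(q_j). \tag{3.2}$$

The recorded points lie in $S$ and are affinely independent. Since $F(x_1)\ne0$, (3.1) places $S$ in a hyperplane, which must be their affine hull. Hence $x^*=\sum_i\lambda_ix_i$ with $\sum_i\lambda_i=1$. Move the terms with $\lambda_i<0$ to the left, normalize both sides to convex combinations, and apply (3.2). This gives $\sum_i\lambda_iF(x_i)=F(x^*)=0$. Finally, (2.2) is a subflat of the hyperplane that does not contain $x_1$. ∎

**Lemma 3.3** *Assume (1.2). Then $\gamma(z(y))\le6\sigma(y)$ for all $y$. Moreover, let $0<\eta\le1$ and $\sigma(y)>\eta$. Then $v(y)^T(p-y)<0$ whenever $\sigma(p)\le\eta^2/12$ or $\|p-x^*\|\le\eta^2/12$.*

*Proof* Write $z,\sigma,v$ for the values at $y$. By A2, $\|F(P_X[y])-F(z)\|\le\|P_X[y]-z\|\le\sigma$. Hence $\|v\|\le\frac32\sigma$ and $v^T(y-z)\ge\frac12\sigma^2$. The vector $2v-F(z)$ is an outer normal of $X$ at $z$. For $q\in X$, it follows that

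$$2v^T(q-z)\le F(z)^T(q-z)\le F(q)^T(q-z)\le\gamma(q). \tag{3.3}$$

The first inequality gives $\gamma(z)\le4\|v\|\le6\sigma$.

For the second assertion take $q=z(p)$ or $q=x^*$, respectively. Then $\|p-q\|\le\eta^2/12$ and $\gamma(q)\le\eta^2/2$. By (3.3),

$$v^T(p-y)=v^T(p-q)+v^T(q-z)-v^T(y-z)\le\frac{\sigma\eta^2}{8}+\frac{\eta^2}{4}-\frac{\sigma^2}{2}<0 .\qquad∎$$

Under (1.2), these lemmas show inductively that all cuts in Steps 1–3 are valid and that

$$\operatorname{dist}(x^*,A)\le n^2\delta=\eta_2 \tag{3.4}$$

throughout, since $A$ is lowered at most $n$ times. Lemma 3.3 with $\eta=\eta_0$ shows that a rejection in Step 4 removes neither $\hat x$ nor any point of the initial $Q$. In the coordinates fixed in Step 3, we therefore always have

$$B(0,r_0)\subset K\cap Q,\qquad K\subset B(0,1),\qquad r_0=\tfrac12k^{-3/2}. \tag{3.5}$$

To count the tests in Step 4 we use a self-concordant barrier. For each $k$ there is $\vartheta\ge1$ with the following property. The interior of every convex body $K\subset R^k$ carries a $C^3$ function $f$ with positive definite Hessian, whose local norms $\|d\|_y=(d^T\nabla^2f(y)d)^{1/2}$ and their unit balls $E_y$ satisfy

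$$E_y\subset D_K(y)\subset3\vartheta E_y,\qquad |\nabla f(y)^Td|\le\sqrt\vartheta\,\|d\|_y, \tag{3.6}$$

$$(1-\lambda)\|d\|_y\le\|d\|_x\le(1-\lambda)^{-1}\|d\|_y\quad\text{if }\|x-y\|_y\le\lambda<1. \tag{3.7}$$

See Nesterov and Nemirovskii (1994, Theorem 2.5.1) and Nesterov (2004, Sects. 4.1–4.2).

**Lemma 3.4** *Assume (1.2). If $K\subset(1+\Delta)Q$ when Step 4 begins, then this step makes $O(\Delta^{-(k-1)/2})$ tests and ends with $K\subset(1+\Delta/2)Q$.*

*Proof* We work in the coordinates of (3.5). Since $\Delta\le2k^{3/2}$, we have $\theta\asymp\Delta$. During the step, the set of candidates and the sets $D_K(y)$ can only shrink. By (3.5), every candidate satisfies

$$D_K(y)\supset B\big(0,\theta r_0/(1+\theta)\big). \tag{3.8}$$

So only finitely many phases occur. When no candidate remains, $K\subset(1+\theta)^2Q=(1+\Delta/2)Q$.

Consider the phase with parameter $V$. Let $K_0$ be the body at its start, and let $f$ be a barrier for $K_0$. Let $y_1,\dots,y_m$ be the first $m$ points tested in the phase, and let $D_i$ be the set $D_K(y_i)$ when $y_i$ is chosen. Each $y_i$ was already a candidate at the start of the phase, so

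$$V/2<\operatorname{vol}D_i\le\operatorname{vol}D_{K_0}(y_i)\le V .$$

By (3.6), $\operatorname{vol}E_{y_i}\asymp V$. Moreover, $D_i\supset c_1E_{y_i}$ for a constant $c_1>0$. To see this, transform $E_{y_i}$ into the unit ball. Then $D_i$ is a symmetric convex subset of $B(0,3\vartheta)$ with at least half the volume of the unit ball. If it missed a point of $B(0,c_1)$, it would lie in a slab of width $2c_1$, which is impossible for small $c_1$.

We next show that the tested points are separated. Let $i<j$, and consider $K$ and $Q$ when $y_j$ is chosen. If $y_i$ was rejected, it is not interior to $K\supset y_j+D_j$. Hence $\|y_i-y_j\|_{y_j}\ge c_1$.

If $y_i$ was accepted, then $y_i\in Q$ and $\lambda=\|y_j-y_i\|_{y_i}$ is positive. When $\lambda\le1$, the point $p=y_i+(y_j-y_i)/\lambda$ lies in $K_0\subset(1+\Delta)Q$. Therefore

$$y_j=(1-\lambda)y_i+\lambda p\in(1+\lambda\Delta)Q .$$

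Since $y_j$ is a candidate, $\lambda>\theta/\Delta$.

In every case, one of the two local norms of $y_i-y_j$ is at least a constant $c_2\in(0,1]$. By (3.7), the ellipsoids $W_i=y_i+\frac{c_2}{8}E_{y_i}$ are pairwise disjoint. We count them in two ways.

First, $y_i\notin Q\supset(1+\Delta)^{-1}K_0$, so the Minkowski gauge of $K_0$ exceeds $1-\Delta$ at $y_i$. For $x\in W_i$ we have $2y_i-x\in K_0$, so the gauge is at least $1-2\Delta$ at $x$. All the $W_i$ thus lie in a subset of $K_0$ of volume $O(\Delta)$. This gives $m=O(\Delta/V)$.

Second, (3.7) gives $\det\nabla^2f\asymp V^{-2}$ on $W_i$. Since $\nabla f$ is injective, the sets $\nabla f(W_i)$ are disjoint and have volume $\asymp1/V$. By (3.6)–(3.8), $\|\nabla f\|=O(1/\Delta)$ on $W_i$. This gives $m=O(V\Delta^{-k})$. Consequently

$$m=O\big(\min\{\Delta/V,\ V\Delta^{-k}\}\big). \tag{3.9}$$

The sum over the phases splits at $V=\Delta^{(k+1)/2}$ into two geometric series, each $O(\Delta^{-(k-1)/2})$. ∎

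**Remark 3.1** The packing bound (3.9) for disjoint Macbeath regions of a fixed body is due to Arya et al. (2019, Theorem 4.2). Here the body changes, and a rejection may remove points accepted earlier. Testing candidates in order of volume makes the packing argument applicable. It also avoids the logarithmic cost of a separate search for each vertex, which arises, for example, in the membership-oracle procedure of Cornelissen et al. (2025).

**Lemma 3.5** *Assume (1.2). Let $z_1,\dots,z_m\in X$ satisfy $\gamma(z_i)\le\gamma_0$, where $0<\gamma_0\le1$. Every convex combination $\bar z$ of these points satisfies*

$$r\min_i\|F(z_i)\|\le\|\bar z-x^*\|+2\sqrt{\gamma_0}.$$

*Proof* Put $a=\min_i\|F(z_i)\|$. Since $B(0,r)\subset X$ and $\bar z\in X$, the definition of $\gamma$ gives

$$-F(z_i)^Tz_i\ge ra-\gamma_0,\qquad F(z_i)^T(\bar z-z_i)\ge-\gamma_0 .$$

Let $\lambda=\sqrt{\gamma_0}$ and $x=(1-\lambda)\bar z\in X$. Then

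$$F(x)^T(x-z_i)\ge F(z_i)^T(x-z_i)\ge\lambda ra-\gamma_0 .$$

Averaging and using A2, we obtain

$$\lambda ra-\gamma_0\le-\lambda F(x)^T\bar z\le\lambda\|x-x^*\|\le\lambda(\lambda+\|\bar z-x^*\|).$$

Division by $\lambda$ finishes the proof. ∎

We can now bound the cost of Algorithm 2.1.

**Theorem 3.6** *Let $X\subset R^n$, $n\ge2$, be a convex body. Under* A1, A2 *and (1.2), Algorithm 2.1 finds an $\epsilon$-solution with $O(\epsilon^{-(n-3)/2}+\ln^2(1/\epsilon))$ evaluations, all in $X$.*

*Proof* Steps 1–3 make $O(\ln(1/\epsilon))$ cuts and record at most $n$ points. Each of these operations costs $O(\ln(1/\epsilon))$ evaluations. If $A$ becomes a point, its projection is an $\epsilon$-solution by (3.4) and A2.

Otherwise $1\le k\le n-2$. The hypothesis of Lemma 3.4 holds initially by (3.5), and afterwards by induction. Summing over the values of $\Delta$, Steps 4 and 5 cost $O(\epsilon^{-(k-1)/2}+\ln(1/\epsilon))$ evaluations.

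Suppose that Step 5 is completed with $\Delta\le r\epsilon/8$ and no $\epsilon$-solution has been met. Since $\hat x\in K\subset(1+\Delta)Q$, we have $\operatorname{dist}(\hat x,Q)\le4\Delta$ in the original norm. The set $Q$ is the convex hull of tested points $y_i$ with $\sigma(y_i)\le\eta_0$. The points $z_i=z(y_i)$ have been evaluated and satisfy $\gamma(z_i)\le6\eta_0$. Their convex hull is within $4\Delta+2\eta_0$ of $x^*$. Lemma 3.5 gives

$$r\min_i\|F(z_i)\|\le4\Delta+2\eta_0+2\sqrt{6\eta_0}\le4\Delta+7\sqrt{\eta_0}\le r\epsilon,$$

a contradiction. ∎

For completeness we add the logarithmic bound. It uses the extragradient cut, as in Anagnostides et al. (2025).

**Lemma 3.7** *Under* A1–A3 *and (1.4), with $M<\infty$, a deterministic method finds an $\epsilon$-solution with $O(\ln(M/\epsilon))$ evaluations.*

*Proof* Put $\delta=\epsilon/(12M)$ and start from $K=B(0,2)$. Let $c$ be the center of the John ellipsoid of $K$, and let $x=P_X[c]$. If $\|c-x\|>\delta$, take $v=c-x$. Otherwise take $v=F(x-F(x)/(2M))$. In the latter case $\|v-F(x)\|\le\frac12\|F(x)\|$, so $v\ne0$ and $v^TF(x)\ge\frac13\|v\|\|F(x)\|$. By (1.4),

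$$v^T(x^*-x)\le-\frac{v^TF(x)}{2M}\le-2\delta\|v\| .$$

In both cases the halfspace $\{p:v^T(p-c)\le0\}$ contains $B(x^*,\delta)$. Intersecting $K$ with it removes a fixed fraction of the volume. This can happen only $O(\ln(1/\delta))$ times. ∎

## 4 Worst-case monotone problems

The lower bounds need one more assumption.

**A4** The boundary of $X$ contains an $(n-1)$-dimensional disc.

Write $x=(y,s)\in R^{n-1}\times R$, and let $e_n$ be the last coordinate vector. After a change of coordinates and scale, A4 becomes

$$\{(y,0):\|y\|\le2\}\subset X\subset\{s\ge0\}. \tag{4.1}$$

In this section $n\ge4$, and we split $y=(t,w)\in R^{n-2}\times R$. The zero will be at $(u,w_J,0)$. A method can learn about $u$ only by nearly guessing it or by finding all $J$ digits of $w_J$. The nested intervals below follow a standard device of Nemirovski and Yudin (1983). Their role is related to the impossibility of locating fixed points of nonexpansive mappings in distance, see Sikorski (2001).

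For $J\ge1$, $\omega\in\{-1,1\}^J$ and $0\le j\le J$, put

$$w_j=\sum_{i=1}^j\omega_i8^{-i},\qquad I_j=(w_j-8^{-j},\ w_j+8^{-j}).$$

These intervals are nested. Given $I_j$, the two possible intervals $I_{j+1}$ are disjoint. The set $I_j\setminus I_{j+1}$ consists of a long interval of length $8^{-j}$ and a short one of length $\frac348^{-j}$.

Define a continuous function $\psi$, with the sign of $w-w_J$, as follows.

- On $I_J$ let $\psi(w)=w-w_J$, and outside $I_0$ let $\psi(w)=w$.
- At both ends of $I_j$ let $|\psi|=8^{-j}$.
- At the midpoints of the long and short parts of $I_j\setminus I_{j+1}$ let $|\psi|$ equal $\frac{27}{64}8^{-j}$ and $\frac348^{-j}$, respectively.
- Interpolate linearly between these points.

The slopes of $\psi$ are $1,\frac{19}{32},\frac{37}{32},\frac53,\frac23$, all in $[\frac12,2]$. The integral of $|\psi|$ over either part of $I_j\setminus I_{j+1}$ is $\frac{63}{128}64^{-j}$. Hence $\Psi(w)=\int_{w_J}^w\psi$ equals $\frac1264^{-j}$ at both ends of $I_j$. It follows that outside $I_j$ the functions $\psi$ and $\Psi$ are determined by $\omega_1,\dots,\omega_j$.

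**Lemma 4.1** *For each $J$ there is $\mu\in(0,1]$, with $\mu\asymp64^{-J}$, such that the following holds. For every $\omega$ and every $u\in R^{n-2}$ with $\|u\|\le1$, there is a $\mu$-strongly convex function $\phi(t,w)$ with 3-Lipschitz gradient and minimum value $0$ at $(u,w_J)$. At points with $w\notin I_j$, both $\phi$ and $\nabla\phi$ are determined by $\omega_1,\dots,\omega_j$ and do not depend on $u$.*

*Proof* Fix a smooth even function $\chi$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. For $\ell\ge4$ let

$$b(t,w)=\chi(\|t\|/\ell)\,\chi\big(8^J(w-w_J)\big)\,(\|u\|^2-2u^Tt).$$

Then $\|b_{tt}\|=O(1/\ell)$, $\|b_{tw}\|=O(8^J)$ and $|b_{ww}|=O(\ell\,64^J)$. Fix $\ell$ so that $\|b_{tt}\|\le\frac12$. The Hessian form of $b$ in a direction $(\xi,\zeta)$ is then at most $\|\xi\|^2+C_164^J\zeta^2$ in absolute value, for a constant $C_1\ge1$. Put $\mu=(4C_164^J)^{-1}$ and

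$$\phi(t,w)=\Psi(w)+\mu\|t\|^2+\mu b(t,w).$$

Its gradient is Lipschitz, and almost everywhere its Hessian form lies between $\mu\|\xi\|^2+\frac14\zeta^2$ and $3\mu\|\xi\|^2+\frac94\zeta^2$. Near $(u,w_J)$ it equals $\frac12(w-w_J)^2+\mu\|t-u\|^2$. Finally, $b$ and $\nabla b$ vanish for $w\notin I_J$. ∎

**Lemma 4.2** *Let $\omega$ be uniformly distributed, and let $u$ be random and independent of $\omega$. Suppose that mappings $F_{\omega,u}$ and sets $\Gamma_u\subset R^{n-2}$ have the following properties.*

1. *For each $t$, $\Pr(t\in\Gamma_u)\le p<1$.*
2. *At points with $t\notin\Gamma_u$ and $w\notin I_j$, the value of $F_{\omega,u}$ is determined by $\omega_1,\dots,\omega_j$.*
3. *No point with $t\notin\Gamma_u$ and $w\notin I_J$ is an $\epsilon$-solution.*

*Then a method with $N$ evaluations succeeds with probability at most $(N+1)(p+2/J)$.*

*Proof* By conditioning, we may assume that the method is deterministic. Run it against a reference oracle that returns the value described in property 2 if $w\notin I_J$, and zero otherwise. The $N$ queries and the output of this run do not depend on $u$. So the probability that one of them has $t\in\Gamma_u$ is at most $(N+1)p$.

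Reveal the digits of $\omega$ as follows. Suppose that $j<J$ digits are known and the current point has $w\in I_j$. Reveal the next digit, and repeat until $w\notin I_j$ or $j=J$. The known digits then determine the answer. Given the past, each new digit keeps $w$ in the next interval with probability at most $\frac12$. Each point therefore reveals at most two digits on average. A point with $w\in I_J$ forces all $J$ digits to be known. By Markov's inequality, such a point occurs with probability at most $2(N+1)/J$.

Outside these two events, the run against $F_{\omega,u}$ coincides with the reference run, and it fails by property 3. ∎

**Lemma 4.3** *Let $u\in R^{n-2}$ be a unit vector, let $0<h<1$, and put*

$$Z=B(0,1-h)\subset R^{n-2},\qquad\Gamma_u=\{t\ne0:u^Tt\ge(1-h)\|t\|\}.$$

*There is a monotone 3-Lipschitz mapping $G:\{s\ge0\}\to R^n$ such that $G(u,w,0)=0$ for all $w$, and*

$$G(t,w,s)=(t-P_Z[t],\,0,\,h)\quad\text{for }t\notin\Gamma_u. \tag{4.2}$$

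*Proof* Let $Z_u=\operatorname{conv}(Z\cup\{u\})$, $a(t)=\operatorname{dist}(t,Z)$ and $a_u(t)=\operatorname{dist}(t,Z_u)$. For $s\ge0$ define

$$\Lambda(t,s)=\tfrac12a(t)^2-\tfrac12(a(t)-s)_+^2+\tfrac12(a_u(t)-s)_+^2-hs,$$

where $\alpha_+=\max\{\alpha,0\}$. The functions $\frac12\alpha^2-\frac12(\alpha-s)_+^2$ and $\frac12(\alpha-s)_+^2$ are convex and nondecreasing in $\alpha\ge0$. Hence $\Lambda$ is convex in $t$. Since $a_u\le a$, the derivative

$$\partial_s\Lambda=(a-s)_+-(a_u-s)_+-h$$

is nonincreasing in $s$, so $\Lambda$ is concave in $s$.

Let $Y$ and $Y_u$ be the epigraphs of $a$ and $a_u$. For $s\ge0$, the squared distance from $(t,s)$ to $Y$ is $\frac12(a(t)-s)_+^2$, and likewise for $Y_u$. Thus $\Lambda$ is continuously differentiable, with

$$\nabla\Lambda(t,s)=(t-P_Z[t],-h)+(2P_Y-I)(t,s)-(2P_{Y_u}-I)(t,s).$$

Each of the three terms is nonexpansive. Therefore $G=(\nabla_t\Lambda,0,-\partial_s\Lambda)$ is 3-Lipschitz. It is monotone because $\Lambda$ is convex–concave. Since $\Lambda(t,0)=\frac12a_u(t)^2$, $a_u(u)=0$ and $a(u)=h$, we have $G(u,w,0)=0$.

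If $t\notin\Gamma_u$, then $(t-P_Z[t])^T(u-P_Z[t])\le0$, so $P_{Z_u}[t]=P_Z[t]$. Hence $a=a_u$ on $Z$ and outside $\Gamma_u$. These two sets together contain a neighborhood of every $t\notin\Gamma_u$. There $\Lambda=\frac12a^2-hs$, which gives (4.2). ∎

**Theorem 4.4** *Let $n\ge4$, and let $X$ satisfy* A4. *There is $\epsilon_0>0$, depending only on $X$, such that for $0<\epsilon\le\epsilon_0$ and $1\le M\le\infty$ the class defined by* A1–A3 *and (1.2) has complexity*

$$\asymp\min\{\ln(M/\epsilon),\ \epsilon^{-(n-3)/2}\}.$$

*Proof* The upper bound follows from Theorem 3.6 and Lemma 3.7.

For the lower bound, first let $M\le1/\epsilon$. Take $F=(0,\psi(w)/2,0)$, with the largest $J$ such that $8^{-J}>2\epsilon$. This mapping is monotone and 1-Lipschitz, and it vanishes at $(0,w_J,0)\in X$. Lemma 4.2 with $\Gamma_u=\emptyset$ gives $N+1\ge J/4\asymp\ln(M/\epsilon)$.

Now let $M>1/\epsilon$. Put $h=7\epsilon$, and choose $u$ uniformly on the unit sphere of $R^{n-2}$. With $\phi$ and $G$ from Lemmas 4.1 and 4.3, define

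$$F_{\omega,u}(y,s)=\frac16\Big[(\nabla\phi(y),0)+G(y,s_+)+\frac3\mu\min\{s,0\}\,e_n\Big]. \tag{4.3}$$

This mapping vanishes at $(u,w_J,0)$, which lies in $X$ by (4.1). On $\{s\ge0\}$ it is monotone and 1-Lipschitz. On $\{s\le0\}$, the first $n-1$ components of $G(y,0)$ form a monotone mapping of $y$, and the last is 3-Lipschitz. For two points $x,x'$ of this halfspace we therefore get

$$6(F(x)-F(x'))^T(x-x')\ge\mu\|y-y'\|^2-3\|y-y'\||s-s'|+\frac3\mu|s-s'|^2\ge0 .$$

Splitting a segment where it crosses $s=0$ shows that (1.2) holds on $R^n$.

The global Lipschitz constant of (4.3) is $O(64^J)$. For small $\epsilon$ we can thus satisfy A3 with $J\asymp\ln(M/\epsilon)$. If $M=\infty$, any $J$ is allowed.

A spherical cap of angular radius $\alpha\le\pi/2$ lies in a half-ball of radius $\sin\alpha$ with the same base. Comparing surface areas, with $\cos\alpha=1-h$, gives

$$\Pr(t\in\Gamma_u)\le\tfrac12(\sin\alpha)^{n-3}\le\tfrac12(14\epsilon)^{(n-3)/2}.$$

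Property 2 of Lemma 4.2 follows from Lemma 4.1 and (4.2). At a feasible point with $t\notin\Gamma_u$, the last component of (4.3) is $h/6>\epsilon$, which gives property 3. A method that succeeds with probability $1/2$ must therefore satisfy

$$(N+1)\Big(\tfrac12(14\epsilon)^{(n-3)/2}+\frac2J\Big)\ge\frac12 .$$

This is the required bound. ∎

## 5 Further discussion

We now determine the cost of replacing (1.2) by (1.3) or (1.4). Lemmas 3.2 and 3.5 are no longer available. The next construction shows that the whole flat piece of the boundary may solve the variational inequality while $F$ vanishes at only one of its points.

**Lemma 5.1** *Let $h,\mu,\tau\in(0,1]$. Let $\phi:R^{n-1}\to R$ be $\mu$-strongly convex, with 3-Lipschitz gradient and minimum value $0$ at $y^*$. Put*

$$x^*=(y^*,0),\qquad\Phi(x)=\phi(y)+s^2,\qquad q(s)=-s(\tau+s).$$

*Define $F(x^*)=0$ and, for $x\ne x^*$,*

$$F(x)=\min\{h,\|x-x^*\|\}\,U(x),\qquad
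U(x)=\begin{cases}e_n,&s\ge0,\\[2pt] \dfrac1\tau\Big(q(s)\dfrac{\nabla\Phi(x)}{\Phi(x)}-q'(s)e_n\Big),&-\tau<s<0,\\[6pt] -e_n,&s\le-\tau .\end{cases} \tag{5.1}$$

*Then $F$ satisfies (1.3). It is 1-Lipschitz on $\{s\ge0\}$ and $(55\mu^{-2}+2\tau^{-1})$-Lipschitz on $R^n$.*

*Proof* The assertion on $\{s\ge0\}$ is immediate. Since $q(0)=q(-\tau)=0$, $q'(0)=-\tau$ and $q'(-\tau)=\tau$, the field $U$ is continuous away from $x^*$. Put $\rho=\|x-x^*\|$. In the slab $T=\{-\tau<s<0\}$ we have

$$\Phi\ge\tfrac\mu2\rho^2,\qquad\|\nabla\Phi\|\le3\rho,\qquad0<q\le\tau\rho,\qquad|q'|\le\tau .$$

These give $\|U\|\le7/\mu$ and, almost everywhere, $\|\nabla U\|\le48/(\mu^2\rho)+2/\tau$. Hence $F$ is continuous at $x^*$, and the product rule gives the global Lipschitz bound.

For $z\in T$ put $f(z)=\Phi(z)/q(z_n)>0$, and define

$$H_z(x)=\Phi(x)-f(z)q(x_n).$$

This function is convex on $R^n$ and vanishes at $z$. Its gradient at $z$ is a positive multiple of $U(z)$. Consequently

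$$H_z(x)\le0\ \Rightarrow\ U(z)^T(z-x)\ge0. \tag{5.2}$$

Suppose that $F(x)^T(z-x)\ge0$. We must show that $F(z)^T(z-x)\ge0$, and we may assume $z\ne x^*$. There are four cases.

- Let $x=x^*$. If $z\notin T$, the claim is clear from (5.1). If $z\in T$, use (5.2) and $H_z(x^*)=0$.
- Let $x\neq x^*$ and $x\notin T$. The hypothesis gives $z_n\ge x_n\ge0$ or $z_n\le x_n\le-\tau$. In both cases $U(z)=U(x)$.
- Let $x\in T$ and $z\notin T$. Then $U(z)^T(z-x)=|z_n-x_n|$.
- Let $x,z\in T$. The hypothesis and convexity give $H_x(z)\ge0$, that is, $f(z)\ge f(x)$. Hence $H_z(x)\le0$, and (5.2) applies. ∎

**Theorem 5.2** *Let $n\ge4$, and let $X$ satisfy* A4. *There is $\epsilon_0>0$, depending only on $X$, such that for $0<\epsilon\le\epsilon_0$ the class defined by* A1–A3 *and either (1.3) or (1.4) has complexity*

$$\asymp\begin{cases}\min\{\ln(M/\epsilon),\ \epsilon^{-(n-2)}\},&1\le M<\infty,\\ \epsilon^{-(n-1)},&M=\infty .\end{cases}$$

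*Proof* It suffices to prove the upper bounds under (1.4) and the lower bounds under (1.3).

*Upper bounds.* Use the normalization of Sect. 2. Suppose that a $k$-dimensional flat $A$ with $\operatorname{dist}(x^*,A)\le\epsilon/2$ is known. Project an $\epsilon/2$-net of $A\cap B(0,2)$ onto $X$. By A2, one of these $O(\epsilon^{-k})$ points is an $\epsilon$-solution. Step 1 of Algorithm 2.1 with $\delta=\epsilon/(4n)$ provides such a flat with $k=n-1$. This settles the case $M=\infty$.

For $M<\infty$ we also run Step 2, with one change in case (a) of the chord procedure. Evaluate $F$ at the infeasible point $x'=x-g(x)e/(2M)$. By A3, $g(x')$ has the same strict sign as $g(x)$. So there is an outer normal $\nu$ at $x$ with $v=F(x')+\nu\perp e$. By (1.4),

$$v^T(\hat x-y)=v^T(x^*-x)\le F(x')^T(x'-x)=-\frac{g(x)g(x')}{2M}<0 .$$

Thus $v$ is always a valid cut, and no point is ever recorded. We obtain a flat with $k=n-2$ after $O(\ln^2(1/\epsilon))$ evaluations, whatever the size of $M$. Together with Lemma 3.7, this proves the upper bound.

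*Lower bound for $M<\infty$.* Use the normalization (4.1). For $M\le1/\epsilon$, the first example in the proof of Theorem 4.4 applies. For $M>1/\epsilon$, take (5.1) with $h=2\epsilon$, $\tau=1$ and $\phi$ from Lemma 4.1. Choose $u$ uniformly in the unit ball of $R^{n-2}$. The global Lipschitz constant is $O(64^{2J})$, so we may take $J\asymp\ln(M/\epsilon)$.

Let $\Gamma_u=B(u,h)$. For $t\notin\Gamma_u$ we have $F=hU$, which depends on $\omega$ and $u$ only through $\phi(y)$ and $\nabla\phi(y)$. At feasible points of this kind, $F=he_n$. Lemma 4.2 applies with $p=h^{n-2}$ and gives the bound.

*Lower bound for $M=\infty$.* Fix a possibly randomized method with $N$ evaluations, and put $h=2\epsilon$. Run it against the reference oracle that returns $he_n$ for $s\ge0$ and $-he_n$ for $s<0$. The slabs $\{-\tau<s<0\}$ decrease to the empty set as $\tau\downarrow0$. We can therefore fix $\tau$ so that, with probability at least $3/4$, neither a query nor the output lies in the slab.

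Choose $y^*$ independently and uniformly in the unit ball of $R^{n-1}$, and take (5.1) with $\phi(y)=\frac12\|y-y^*\|^2$. The probability that one of the $N+1$ points of the reference run lies within $h$ of $x^*$ is at most $(N+1)h^{n-1}$. If the reference run avoids both the slab and this ball, the true run coincides with it and fails. Success with probability $1/2$ therefore requires

$$N+1\ge\tfrac14(2\epsilon)^{-(n-1)} .\qquad∎$$

**Remark 5.1** Every mapping in the last argument is Lipschitz on $R^n$. The jump at $M=\infty$ is thus caused by not knowing a global constant. Any valid bound, however large, lowers the exponent from $n-1$ to at most $n-2$. For monotone mappings there is no jump, because Lemma 3.2 removes the same dimension without such a bound.

**Remark 5.2** Both bounds for $M=\infty$ in Theorem 5.2 were proved for all $n\ge2$. On a box in dimension two or three, monotone problems therefore need only $O(\ln^2(1/\epsilon))$ evaluations, while pseudomonotone problems need order $\epsilon^{-1}$ or $\epsilon^{-2}$, respectively.

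## 6 Conclusion

On a fixed box in dimension $n\ge4$, the hypotheses of Ou and Liu (2017) allow an $\epsilon$-solution to be found with order $\epsilon^{-(n-3)/2}$ evaluations. No choice of memory, direction, line search or randomization improves this order. Replacing monotonicity by their condition (1.4), or only by pseudomonotonicity, raises the order to $\epsilon^{-(n-1)}$. Theorems 4.4 and 5.2 also give the order for every known global Lipschitz bound.

These results count evaluations in exact arithmetic and require a feasible output. Algorithm 2.1 manipulates convex bodies and is not intended for large-scale computation. We have not determined the best dependence of the constants on $n$, or whether a matrix-free method can attain the same orders.
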